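\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Differentially Private Release of the Gini Index without Bounds on Incomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Organizations that compute the Gini index from confidential incomes can protect those incomes with differential privacy. The mechanism of Lan and Reiter does so under the assumption that all incomes lie in a public interval, and its heavy-tailed noise grows with the length of that interval. We remove the assumption. We give an $\eps$-differentially private algorithm that accepts arbitrary nonnegative incomes, does not depend on the monetary unit, and runs in $O(n\log n)$ time. With high probability, its error is at most $1-g$ times the ratio of the total of the $k$ largest incomes to the total of the others. Here $g$ is the Gini index, $k$ is of order $\eps^{-1}\ln\ln R$, and $R$ is the largest income divided by the mean. For large $n$, the leading term of the resulting error bound is $c\,(1-g)R\ln\ln R/(n\eps)$. We show that every $c>1$ is attainable and that no private mechanism attains any $c<1$. When public bounds do exist, we halve the closed-form sensitivity bound of Lan and Reiter and obtain a sample size requirement with the optimal leading constant.
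\end{abstract}

\noindent{\it Keywords:} confidentiality; heavy tails; Lipschitz extension; lower bound; trimming.

\section{Introduction}\label{sec:intro}

The Gini index summarizes the inequality of a collection of incomes by a number between zero and one. Statistical agencies publish it for countries, regions, and demographic groups. It has no units, so it is the same whether incomes are recorded in dollars or in yen. It is, however, affected by the upper tail, and a few incomes or fortunes can exceed the mean by several orders of magnitude.

The underlying incomes are usually confidential, and those in the upper tail are among the most sensitive. An agency can protect them with differential privacy \citep{dmns}, but most private algorithms ask for an upper bound on the data that is chosen without seeing the data. For income and wealth there is seldom a natural choice. This leads to the question we study: how accurately can the Gini index be released when nothing is known in advance about the size of the incomes?

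\citet{lan} developed a private algorithm for the Gini index using smooth sensitivity \citep{nrs}. For $n$ incomes with mean $\bar x$ in a public interval $[L,U]$, their main theorem gives noise of scale proportional to $(U-L)/(n\eps\bar x)$, with polynomial tails. When $U$ is unknown they estimate it with extra privacy budget, but their theorem does not cover the error from clipping at that estimate. \citet{li} take the same approach to generalized entropy indices. Better noise distributions for smooth sensitivity are available \citep{hladik,yamamoto}, but none of them removes the need for $U$, as we explain in Section~\ref{sec:smooth}.

There also are general methods for unbounded data. \citet{dongyi} estimate the mean of unbounded integers with an overhead that is doubly logarithmic in the range of the data, and they show that this is necessary up to a constant factor. That overhead depends on the unit of measurement. The mechanisms of \citet{fang}, \citet{dick}, and \citet{linder} have error comparable to the effect of deleting some number of records. This number is logarithmic in the resolution of the output, and so is of order $\eps^{-1}\ln n$ at the resolution $1/n$ needed here. \citet{rs} show how to choose privately among low-sensitivity approximations of a statistic. With order $\ln n$ candidates, the overhead is a constant multiple of $\ln\ln n$, provided that suitable approximations can be constructed and computed.

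In this article, we give a near-linear time algorithm for the Gini index $g$ that uses no bounds at all. For ordered incomes $x_1\le\dots\le x_n$, its output $\tilde g$ satisfies
\begin{equation}\label{eq:headline}
|\tilde g-g|\le(1-g)\,\frac{x_{n-k+1}+\dots+x_n}{x_1+\dots+x_{n-k}}
\end{equation}
with high probability. Here $k$ is of order $\eps^{-1}\ln\ln(x_n/\bar x)$, so it depends on neither $n$ nor the monetary unit. Relative to the theorem of \citet{lan}, the public range is replaced by the average of the largest observed incomes, a factor $1-g$ is gained, and the dependence on the failure probability becomes logarithmic. The cost is the double logarithm. We prove that this cost is unavoidable and determine its leading constant. We are not aware of an earlier guarantee of this kind for the Gini index.

Section~\ref{sec:background} sets notation and states the result of \citet{lan}. Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:analysis} establishes their privacy and accuracy, along with the lower bounds; the main results are Theorems~\ref{thm:main} and~\ref{thm:lower}. Section~\ref{sec:illus} evaluates the guarantees in examples, and Section~\ref{sec:disc} discusses limitations and open questions.

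\section{Background}\label{sec:background}

Let $Z=(z_1,\dots,z_n)\in[0,\infty)^n$ be the incomes of $n\ge2$ individuals, where $n$ is public. Let $X=(x_1,\dots,x_n)$ list the same values in increasing order, and write $[n]=\{1,\dots,n\}$.

\subsection{Gini Index}

For $I\subseteq[n]$, define
\begin{equation}
T(I)=\sum_{i\in I}z_i,\qquad N(I)=\sum_{i,j\in I,\ i<j}|z_i-z_j|,\qquad h(I)=\frac{N(I)}{(n-1)T(I)},
\end{equation}
with $h(I)=0$ when $T(I)=0$. We add a subscript, as in $h_Z(I)$, when the dataset must be specified. Since $|z_i-z_j|\le z_i+z_j$, we have $0\le h(I)\le1$. The Gini index is $g=g(Z)=h([n])$, which is the normalization used in the analysis of \citet{lan}. Note that the divisor $n-1$ does not change with $I$. We abbreviate $T=T([n])$ and $N=N([n])$.

For $k=0,\dots,n$, let $h_k$ be the value of $h$ on the $n-k$ smallest incomes, so that $h_0=g$. When $T>0$, we also define
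\begin{equation}
R=\frac{x_n}{\bar x},\qquad s_k=\frac{x_{n-k+1}+\dots+x_n}{T},\qquad \omega_k=\frac{s_k}{1-s_k},
\end{equation}
the last only when $s_k<1$. Thus $s_k$ is the income share of the top $k$ individuals, and $\omega_k$ is the ratio in \eqref{eq:headline}. We have $1\le R\le n$. For $k\ge1$ the ratio $s_k/k$ is nonincreasing, and hence $s_k\le kR/n$.

\subsection{Differential Privacy}

Two datasets are neighbors when they differ in one entry. A randomized algorithm $\mathcal M$ satisfies $\eps$-differential privacy ($\eps$-DP) if
\begin{equation}
\Pr(\mathcal M(Z)\in E)\le e^{\eps}\Pr(\mathcal M(Z')\in E)
\end{equation}
for all neighbors $Z,Z'$ and all measurable $E$. We use four standard facts \citep{dr}. For datasets that differ in $k$ entries, the inequality holds with $e^{k\eps}$ in place of $e^\eps$. Privacy budgets add under adaptive composition. Post-processing uses no budget. Finally, if a statistic changes by at most $\Delta$ between any two neighbors, adding Laplace noise with scale $\Delta/\eps$ satisfies $\eps$-DP.

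\subsection{Smooth Sensitivity and the Role of the Bounds}\label{sec:smooth}

Suppose that incomes are restricted to $[L,U]$, and let $IQ=(U-L)/\bar x$. The local sensitivity at a dataset is the largest change in $g$ between that dataset and a neighbor. Let $A^{(k)}(X)$ be the largest local sensitivity among datasets within $k$ changes of $X$. The closed-form bound in Theorem 4.4 of \citet{lan}, in its nontrivial range, is
\begin{equation}\label{eq:LRbound}
A^{(k)}(X)\le\frac{2}{n/IQ-k-1}.
\end{equation}
Their mechanism fixes $\gamma>1$ and lets $S(X)$ be the maximum over $k$ of these bounds, capped at one and discounted by $e^{-k\eps/\gamma}$. It releases $g+4\gamma S(X)\psi/\eps$, where $\psi$ has density proportional to $1/(1+|\psi|^\gamma)$. Their Theorem 4.5 states that $S(X)\le\eps\eta$ when
\begin{equation}\label{eq:LRn}
n\ge\max\Bigl\{2\,IQ\Bigl(\frac{2}{\eps\eta}+1\Bigr),\ \frac{2\gamma\,IQ}{\eps}\ln\frac1{\eps\eta}\Bigr\}.
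\end{equation}
The error is then at most $4\gamma\eta|\psi|$. At confidence level $1-\alpha$, this is of order $\eta\,\alpha^{-1/(\gamma-1)}$.

The bound $U$ is essential to this approach. Sending any one income to infinity sends the Gini index to one. On $[0,\infty)^n$, the local sensitivity is therefore at least $1-g$ at every dataset, however large $n$ is. The same is true of every smooth upper bound on it.

\section{Algorithms}\label{sec:alg}

We add noise to a modified statistic whose sensitivity is small on all of $[0,\infty)^n$. The modified statistic is allowed to discard the largest incomes, but it pays a penalty for each one. For each level $j=0,1,\dots$, put $u_j=2^{-j/2}$ and define
\begin{equation}\label{eq:phi}
\phi_j(y)=\frac{(n-1)u_j^2\,y}{1-(1-u_j)y},\quad 0\le y\le1,\qquad\text{so that}\qquad
\phi_j'(y)=\frac{(n-1)u_j^2}{(1-(1-u_j)y)^2}.
\end{equation}
Each $\phi_j$ is increasing and convex, with $\phi_j(0)=0$ and $\phi_j'\le n-1$. For a penalty $\lambda\ge1$, the \emph{penalized index} is
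\begin{equation}\label{eq:F}
F_{j,\lambda}(Z)=\min_{0\le i\le n}\{\phi_j(h_i)+\lambda i\}.
\end{equation}
Given a tuning constant $b\ge3$, we also define the score
\begin{equation}\label{eq:Q}
Q_j(Z)=\frac{F_{j,b}(Z)-F_{j,1}(Z)}{b-1}.
\end{equation}
The score lies between the numbers of incomes discarded under the two penalties. Unlike those numbers, it is guaranteed to change little between neighbors.

Penalized deletion is a form of the Lipschitz extension of \citet{mcshane}. Such extensions were brought to DP by \citet{blocki} and \citet{knrs}, and \citet{chenzhou} use a deletion penalty for monotone queries; see also \citet{cd}. They generally require a search over all subsets of the data. We show that the $n+1$ subsets in \eqref{eq:F} suffice for the Gini index. The transformations $\phi_j$ serve two purposes. Their curvature produces the factor $1-g$ in \eqref{eq:headline}, and the cap on their slope leads to the optimal leading constant.

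As an example, take $X=(1,2,3,4,90)$ and $b=3$. Then $g=0.9$ and $(h_1,\dots,h_5)=(1/4,1/6,1/12,0,0)$. At level $0$ we have $\phi_0(y)=4y$. With penalty $1$ it is best to discard the largest income, which gives $F_{0,1}=2$. This value would stay the same if $90$ were replaced by any larger number. With penalty $3$ it is best to discard nothing, which gives $F_{0,3}=3.6$. Hence $Q_0=0.8$. The same calculation gives $Q_2\approx0.175$ and $Q_4=0$.

Low levels tend to discard more incomes, and high levels add more noise on the scale of $g$. Algorithm~\ref{alg:main} looks for the first level with a small score. It does so with AboveThreshold \citep{dr}, in the version with exponential noise studied by \citet{durfee}. We use the constants
\begin{equation}\label{eq:const}
\sigma=\frac{b+3}{b-1},\qquad \kappa=\frac{\sigma b}{b-2}=\frac{b(b+3)}{(b-1)(b-2)}.
\end{equation}
For $b\ge3$ we have $\sigma\le3$ and $\kappa\le9$. As $b\to\infty$, $\kappa\to1$.

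\begin{algorithm}[ht]
\caption{Private Gini index without bounds on incomes}\label{alg:main}
\KwIn{Incomes $Z\in[0,\infty)^n$; budget $\eps>0$; failure probability $\alpha\in(0,1)$; constant $b\ge3$}
\KwOut{$\tilde g\in[0,1]$}
Sort $Z$ and compute $h_0,\dots,h_n$\;
$t\gets b^2\ln(3/\alpha)/\eps$;\quad $J\gets\lceil2\log_2n\rceil$\;
Draw independent exponential variables $\xi$, with mean $\sigma b/\eps$, and $\nu_0,\dots,\nu_J$, each with mean $\kappa/\eps$\;
$\hat\jmath\gets$ the first $j\le J$ with $Q_j(Z)+\xi-\nu_j\le9t$, or $J$ if there is none\;
Draw an independent Laplace variable $W$ with scale $b^2/\eps$\;
$v\gets F_{\hat\jmath,b}(Z)+t+W$, clipped to $[0,\phi_{\hat\jmath}(1)]$\;
\Return $\tilde g=\phi_{\hat\jmath}^{-1}(v)=v/\{(n-1)u_{\hat\jmath}^2+(1-u_{\hat\jmath})v\}$\;
\end{algorithm}

When public bounds exist and are reasonably tight, there is no need to search over levels. Algorithm~\ref{alg:bounded} handles that case by putting a private floor under the denominator of the index.

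\begin{algorithm}[ht]
\caption{Private Gini index with public bounds}\label{alg:bounded}
\KwIn{Incomes $Z\in[L,U]^n$ with $0\le L<U$; budget $\eps>0$; failure probability $\alpha\in(0,1)$; target error $\eta>0$}
\KwOut{$\tilde g$}
$\eps_2\gets\eps/(1+\sqrt{2\eta})$;\quad $\eps_1\gets\eps-\eps_2$\;
Draw independent Laplace variables $W_1,W_2$ with scale $1$\;
$\tilde T\gets T+(U-L)\{W_1-\ln(2/\alpha)\}/\eps_1$\;
\lIf{$\tilde T\le0$}{\Return $0$}
\Return $\tilde g=\dfrac{N}{(n-1)\max(T,\tilde T)}+\dfrac{U-L}{\eps_2\tilde T}\,W_2$\;
\end{algorithm}

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:effects} describes how the index responds when incomes are deleted or raised. Section~\ref{sec:sens} uses these facts to bound the sensitivity of the penalized index. Section~\ref{sec:main} proves the guarantee for Algorithm~\ref{alg:main}, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:bounded} treats public bounds.

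\subsection{Effects of Deleting or Raising Incomes}\label{sec:effects}

The Gini index of a group can rise or fall when a member leaves. Once the divisor is held at $n-1$, it cannot rise. This monotonicity follows from an inequality of \citet{zagier}; we include a short direct proof. The second part of the lemma shows that raising an income, by any amount, can lower the index only slightly.

\begin{lemma}\label{lem:mono}
For every $Z\in[0,\infty)^n$, the following statements hold.
\begin{enumerate}
\item If $I\subseteq I'\subseteq[n]$, then $h(I)\le h(I')$.
\item If $Z'$ is obtained from $Z$ by raising one income, then $h_{Z}(I)\le h_{Z'}(I)+1/(n-1)$ for every $I\subseteq[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, it suffices to add one income $y$ to a set $I$ with $T(I)>0$. For any $i,j\in I$,
\[
y|z_i-z_j|=|z_i(y-z_j)-z_j(y-z_i)|\le z_i|y-z_j|+z_j|y-z_i|.
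\]
Summing over pairs gives $yN(I)\le T(I)\sum_{i\in I}|y-z_i|$. This is equivalent to
\[
\frac{N(I)}{T(I)}\le\frac{N(I)+\sum_{i\in I}|y-z_i|}{T(I)+y}.
\]

For the second statement, let $\ell$ be the index of the raised income. We may assume that $\ell\in I$. Put $I_0=I\setminus\{\ell\}$, and let $f(y)$ be the value of $h(I)$ when income $\ell$ equals $y$. If $T(I_0)=0$, then $f(0)=0$ and $f$ is constant on $(0,\infty)$, so $f$ is nondecreasing. Otherwise $f$ is a convex function divided by a positive affine function, so its sublevel sets are intervals. Since $0\le z_\ell\le z'_\ell$, it follows that $f(z_\ell)\le\max\{f(0),f(z'_\ell)\}$. By direct calculation and the first statement,
\[
f(0)=h(I_0)+\frac1{n-1}\le f(z'_\ell)+\frac1{n-1}.\qedhere
\]
\end{proof}

The next lemma relates the effect of discarding the top $k$ incomes to their share of the total. Its proof is in Appendix~\ref{app:trim}.

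\begin{lemma}\label{lem:trim}
Suppose that $T>0$ and $1\le k\le n$. Then
\begin{equation}\label{eq:trim1}
(1-g)s_k-\frac{k}{n-1}\ \le\ g-h_k\ \le\ s_k(1-h_k).
\end{equation}
If also $s_k<1$, then
\begin{equation}\label{eq:trim2}
g-h_k\le(1-g)\omega_k\qquad\text{and}\qquad\frac{k}{n-1}\le(1-g)\omega_k.
\end{equation}
\end{lemma}

\subsection{Sensitivity of the Penalized Index}\label{sec:sens}

The definition \eqref{eq:F} only considers deleting the largest incomes. The following theorem, proved in Appendix~\ref{app:prefix}, shows that no other pattern of deletions does better. It is related to the use of consecutive subsets in Theorem 4.2 of \citet{lan}, but does not rely on that result.

\begin{theorem}\label{thm:prefix}
For every $Z\in[0,\infty)^n$, $j\ge0$, and $\lambda\ge1$,
\begin{equation}\label{eq:subsets}
F_{j,\lambda}(Z)=\min_{I\subseteq[n]}\{\phi_j(h_Z(I))+\lambda(n-|I|)\}.
\end{equation}
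\end{theorem}

This representation gives a sensitivity bound that is asymmetric.

\begin{lemma}\label{lem:sens}
Let $Z'$ be obtained from $Z$ by raising one income. For all $j\ge0$ and $\lambda\ge1$,
\begin{equation}\label{eq:sens}
-1\le F_{j,\lambda}(Z')-F_{j,\lambda}(Z)\le\lambda
\qquad\text{and}\qquad
-\frac{2}{b-1}\le Q_j(Z')-Q_j(Z)\le\frac{b+1}{b-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell$ be the index of the raised income, and let $I$ attain the minimum in \eqref{eq:subsets} for $Z$. By Lemma~\ref{lem:mono}, $h_{Z'}(I\setminus\{\ell\})=h_Z(I\setminus\{\ell\})\le h_Z(I)$. Using the set $I\setminus\{\ell\}$ for $Z'$ therefore gives $F_{j,\lambda}(Z')\le F_{j,\lambda}(Z)+\lambda$.

Next, the second part of Lemma~\ref{lem:mono} and the bound $0<\phi_j'\le n-1$ give $\phi_j(h_Z(I))\le\phi_j(h_{Z'}(I))+1$ for every $I$. Hence $F_{j,\lambda}(Z)\le F_{j,\lambda}(Z')+1$. The bounds for $Q_j$ follow by taking $\lambda=b$ and $\lambda=1$.
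\end{proof}

Thus the changes in all the scores lie in one interval of length $\sigma$, which is close to one for large $b$. Treating the two directions alike would double this length, and with it the leading constant in the next theorem.

\subsection{Privacy and Accuracy without Bounds}\label{sec:main}

We now state the main result. Running times count arithmetic operations and random draws.

\begin{theorem}\label{thm:main}
Let $\eps>0$, $\alpha\in(0,1)$, and $b\ge3$, and let $\kappa$ be as in \eqref{eq:const}. Algorithm~\ref{alg:main} satisfies $\eps$-DP on $[0,\infty)^n$ and runs in $O(n\log n)$ time. Its output distribution is unchanged when all incomes are multiplied by a positive constant. For any dataset with $T>0$, put
\begin{equation}\label{eq:k}
k=\left\lceil\frac{\kappa\ln\log_2(4R^2)+10b^2\ln(3/\alpha)}{\eps}\right\rceil.
\end{equation}
If $k<n$ and $s_k<1$, then with probability at least $1-\alpha$,
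\begin{equation}\label{eq:main}
|\tilde g-g|\le(1-g)\,\omega_k.
\end{equation}
\end{theorem}

\begin{proof}
The algorithm uses the data only through $h_0,\dots,h_n$, which are unchanged by rescaling. Appending $x_p$ to $(x_1,\dots,x_{p-1})$ raises the sum of pairwise differences by $(p-1)x_p-\sum_{i<p}x_i$. Hence all the $h_i$ are found in $O(n)$ time after sorting. Each of the $J+1$ levels takes a further $O(n)$ time.

\medskip\noindent\emph{Privacy.} We follow the analysis of AboveThreshold for monotone queries \citep{lyu,durfee}. Let $Z$ and $Z'$ be neighbors, in either order. By Lemma~\ref{lem:sens}, there is an $a\in[0,\sigma]$ such that
\begin{equation}\label{eq:shift}
Q_j(Z)\le Q_j(Z')+a\le Q_j(Z)+\sigma\qquad\text{for all }j.
\end{equation}
Indeed, we can take $a=2/(b-1)$ if the differing income is larger in $Z'$, and $a=(b+1)/(b-1)$ otherwise.

Compare a run on $Z$ given $\xi=y\ge0$ with a run on $Z'$ given $\xi=y+a$. The test at level $j$ succeeds when $\nu_j\ge Q_j+\xi-9t$, and the tests are independent given $\xi$. By the left inequality in \eqref{eq:shift}, each test is no more likely to fail in the first run than in the second. For every real $z$ we have $\Pr(\nu_j\ge z)\le e^{\sigma\eps/\kappa}\Pr(\nu_j\ge z+\sigma)$. By the right inequality in \eqref{eq:shift}, each test is therefore at most $e^{\sigma\eps/\kappa}=e^{(1-2/b)\eps}$ times as likely to succeed in the first run as in the second.

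Any outcome of the search consists of failures followed by at most one success. Also, the density of $\xi$ at $y$ is at most $e^{\eps/b}$ times its density at $y+a$. Integrating over $y$ shows that $\hat\jmath$ satisfies $(1-1/b)\eps$-DP. For each fixed $j$, Lemma~\ref{lem:sens} shows that $F_{j,b}$ changes by at most $b$ between neighbors, so adding $W$ satisfies $(\eps/b)$-DP. Composition and post-processing give $\eps$-DP.

\medskip\noindent\emph{The noise.} Let $M=\lceil2\log_2R\rceil+1$, so that $M\le\log_2(4R^2)$ and $M-1\le J$. Consider the three events
\[
\xi\le t,\qquad |W|\le t,\qquad \max_{0\le j<M}\nu_j\le t+\frac{\kappa}{\eps}\ln M.
\]
Their complements have probabilities at most $(\alpha/3)^{b/\sigma}$, $\alpha/3$, and $(\alpha/3)^{b^2/\kappa}$. Since $\sigma\le b$ and $\kappa\le b^2$, all three events hold with probability at least $1-\alpha$. We assume from now on that they hold.

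\medskip\noindent\emph{The selected level.} Let $i_{j,\lambda}$ denote any minimizer in \eqref{eq:F}. Evaluating the objective for each penalty at the minimizer for the other gives
\begin{equation}\label{eq:sandwich}
i_{j,b}\le Q_j\le i_{j,1}.
\end{equation}
Put $m=\lceil8t\rceil$, so that $1\le m\le k$. Define
\[
\mu=\frac{(n-1)s_m}{m}<R,\qquad w_j=1-(1-u_j)g=(1-g)+u_jg.
\]
The sequence $w_j$ is nonincreasing, and $u_j\le w_j\le(1-g)+u_j$. Let $j^*$ be the first level with $w_j/u_j^2>\mu$. Since $w_j/u_j^2\ge2^{j/2}$, we have $j^*\le M-1$.

For $m\le i\le n$, the upper bound in \eqref{eq:trim1} and the inequality $s_i/i\le s_m/m$ give
\[
\phi_j(g)-\phi_j(h_i)=\frac{(n-1)u_j^2\,(g-h_i)}{w_j\{1-(1-u_j)h_i\}}\le\frac{(n-1)u_j^2s_i}{w_j}\le\frac{u_j^2\mu}{w_j}\,i.
\]
At $j=j^*$ the right side is less than $i$. With penalty $1$, deleting $i\ge m$ incomes is then strictly worse than deleting none. By \eqref{eq:sandwich}, $Q_{j^*}\le m-1<8t$, and so $Q_{j^*}+\xi-\nu_{j^*}\le9t$. The search therefore ends with a successful test at some level $\hat\jmath\le j^*$. For the rest of the proof, write $j=\hat\jmath$.

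\medskip\noindent\emph{Error below $g$.} Since the test at level $j$ succeeded, $\xi\ge0$, and $j<M$,
\[
i_{j,b}\le Q_j\le9t+\nu_j\le10t+\frac\kappa\eps\ln M\le k.
\]
By Lemma~\ref{lem:mono}, $h_i$ is nonincreasing in $i$, so $\phi_j(h_k)\le F_{j,b}\le\phi_j(g)$. Since $0\le t+W\le2t$, we obtain
\begin{equation}\label{eq:v}
\phi_j(h_k)\le v\le\phi_j(g)+2t.
\end{equation}
Clipping preserves these inequalities because $0\le\phi_j(h_k)\le\phi_j(1)$. Thus $\tilde g\ge h_k$, and \eqref{eq:trim2} gives $g-\tilde g\le(1-g)\omega_k$.

\medskip\noindent\emph{Error above $g$.} By convexity, $v=\phi_j(\tilde g)\ge\phi_j(g)+\phi_j'(g)(\tilde g-g)$. With \eqref{eq:v}, this gives
\[
\tilde g-g\le\frac{2t}{n-1}\cdot\frac{w_j^2}{u_j^2}.
\]
If $u_j\ge1-g$, then $w_j\le2u_j$, and so $w_j^2/u_j^2\le4$. If $u_j<1-g$, then $j\ge1$ and $w_j\le2(1-g)$. In that case $j-1<j^*$, so $w_j/u_j^2\le2w_{j-1}/u_{j-1}^2\le2\mu$, and hence $w_j^2/u_j^2\le4(1-g)\mu$. Using $8t\le m$ and then \eqref{eq:trim2}, we conclude that in both cases
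\[
\tilde g-g\le\max\Bigl\{\frac{m}{n-1},\ (1-g)s_m\Bigr\}\le(1-g)\omega_m\le(1-g)\omega_k.\qedhere
\]
\end{proof}

Substituting $s_k\le kR/n$ gives a sample size condition that can be compared with \eqref{eq:LRn}. When $L=0$, as is usual for incomes, we have $R\le IQ$ for every valid choice of $U$.

\begin{corollary}\label{cor:n}
Let $k$ be as in \eqref{eq:k}, and suppose that $n>kR$. With probability at least $1-\alpha$, the output of Algorithm~\ref{alg:main} satisfies
\[
|\tilde g-g|\le\frac{(1-g)\,kR}{n-kR}.
\]
In particular, this bound is at most $\eta$ when $n>kR\{1+(1-g)/\eta\}$.
\end{corollary}

\subsection{Lower Bounds}\label{sec:lower}

Consider guarantees of the form
\begin{equation}\label{eq:form}
\Pr\Bigl(|\mathcal M(Z)-g|\le\frac{(1-g)R}{n\eps}\bigl\{c\ln\log_2(4R^2)+C\bigr\}\Bigr)\ge1-\alpha.
\end{equation}
Given any $c>1$, choose $b$ so that $\kappa<c$, and take $C=10b^2\ln(3/\alpha)+2\eps$. For every $R_0$, Corollary~\ref{cor:n} then gives \eqref{eq:form} on all datasets with $R\le R_0$, once $n$ is large enough. The next theorem shows that no $c<1$ is possible, whatever the level of inequality. Its proof is a packing argument \citep{ht} over a geometric sequence of scales; \citet{dongyi} prove a bound of the same doubly logarithmic order for means.

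\begin{theorem}\label{thm:lower}
Fix $\eps>0$, $\alpha\in(0,1)$, $g_0\in[0,1)$, $c\in[0,1)$, and $C\ge0$. There is an $R_0<\infty$ such that the following holds for all sufficiently large $n$. Every $\eps$-DP mechanism on $[0,\infty)^n$ violates \eqref{eq:form} on some dataset with $R\le R_0$ and $g=g_0+O(1/n)$.
\end{theorem}

\begin{proof}
Choose $\theta\in(0,1-c)$ and put $r_j=(2/\theta)^j$. For a positive integer $H$, let $K$ be the largest integer with $e^{\eps K}<H(1-\alpha)/\alpha$, and let $R_0=r_H/(1-g_0)$. As $H\to\infty$, both $\eps K$ and $\ln\log_2(4R_0^2)$ equal $\ln H+O(1)$. We can therefore fix $H$ so that $K\ge1$ and
\begin{equation}\label{eq:choice}
c\ln\log_2(4R_0^2)+C\le(1-\theta)\eps K.
\end{equation}

Let $p=\lceil(1-g_0)n\rceil$, with $n$ large enough that $p>Kr_H$. For $j=0,\dots,H$, let $Z^{(j)}$ have its first $K$ entries equal to
\[
y_j=\frac{r_j(p-K)}{p-Kr_j}\ge1,
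\]
its next $p-K$ entries equal to one, and its other entries equal to zero. Any two of these datasets differ in at most $K$ entries. For $Z^{(j)}$, we have $T=p(p-K)/(p-Kr_j)$ and
\[
N=(n-p)T+K(p-K)(y_j-1)=\{n-p+K(r_j-1)\}T.
\]
Consequently,
\[
R=\frac{nr_j}{p}\le R_0,\qquad g=\frac{n-p+K(r_j-1)}{n-1}=g_0+O(1/n),\qquad\frac{(1-g)R}{n}\le\frac{r_j}{n-1}.
\]

Suppose that \eqref{eq:form} holds for all these datasets. By \eqref{eq:choice}, the error on $Z^{(j)}$ is at most $(1-\theta)Kr_j/(n-1)$ with probability at least $1-\alpha$. On that event, the rescaled output
\[
Y=1+\frac{(n-1)\mathcal M-(n-p)}{K}
\]
lies in $E_j=[\theta r_j,(2-\theta)r_j]$. These intervals are disjoint, because $\theta r_{j+1}=2r_j$. Writing $\Pr_j$ for probability under input $Z^{(j)}$, we obtain
\[
\alpha\ge{\Pr}_0(Y\notin E_0)\ge\sum_{j=1}^H{\Pr}_0(Y\in E_j)\ge e^{-\eps K}\sum_{j=1}^H{\Pr}_j(Y\in E_j)\ge He^{-\eps K}(1-\alpha)>\alpha,
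\]
which is a contradiction.
\end{proof}

Theorem~\ref{thm:lower} uses specially constructed data. The first part of the next proposition shows that the top income share limits accuracy near every dataset with a pronounced upper tail. The second part shows that an accurate mechanism for unbounded incomes must have some bias. This proves, for unbounded incomes, a limitation of unbiased mechanisms that \citet{lan} suspected for large $IQ$.

\begin{proposition}\label{prop:instance}
Let $\mathcal M$ satisfy $\eps$-DP on $[0,\infty)^n$, and let $Z$ have $T>0$.
\begin{enumerate}
\item Suppose that $1\le K<n$, $s_K<1$, and $(1-g)s_K\ge4K/(n-1)$. Let $Z'$ be obtained by setting the $K$ largest incomes to zero. On at least one of $Z$ and $Z'$, the error of $\mathcal M$ is at least $(1-g)s_K/4$ with probability at least $1/(1+e^{\eps K})$.
\item If $\mathcal M$ is unbiased for the Gini index on every dataset, then $\mathrm E|\mathcal M(Z)-g|\ge e^{-\eps}(1-g)$.
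\end{enumerate}
Here $g$ and $s_K$ refer to $Z$.
\end{proposition}

\begin{proof}
In the first part, $g(Z')=h_K+K/(n-1)$. By \eqref{eq:trim1},
\[
g-g(Z')\ge(1-g)s_K-\frac{2K}{n-1}\ge\frac{(1-g)s_K}{2}.
\]
Let $q$ be the probability that $\mathcal M(Z)$ is below the midpoint of $g$ and $g(Z')$. Let $q'$ be the probability that $\mathcal M(Z')$ is at or above that midpoint. Privacy gives $1-q'\le e^{\eps K}q$, so $\max(q,q')\ge1/(1+e^{\eps K})$.

In the second part, any neighbor $Z''$ of $Z$ satisfies
\[
\mathrm E|\mathcal M(Z)-g|\ge e^{-\eps}\,\mathrm E|\mathcal M(Z'')-g|\ge e^{-\eps}|g(Z'')-g|.
\]
Letting the differing income tend to infinity sends $g(Z'')$ to one.
\end{proof}

The hypothesis in the first part says, roughly, that the top $K$ incomes average at least $4/(1-g)$ times the mean. Suppose that it holds for $K=\lceil1/\eps\rceil$, where $\eps\le1$, and that $s_k\le1/2$. Then $\omega_k\le2(k/K)s_K$. For fixed $\alpha$ and $b$, the bound \eqref{eq:main} thus exceeds this lower bound by a factor of only $O(\ln\log_2(4R^2))$.

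\subsection{Accuracy with Public Bounds}\label{sec:bounded}

Lemma~\ref{lem:mono} also improves \eqref{eq:LRbound} and \eqref{eq:LRn} in their original setting.

\begin{theorem}\label{thm:bounded}
Suppose that incomes are restricted to $[L,U]$, where $0\le L<U$. Algorithm~\ref{alg:bounded} satisfies $\eps$-DP. For any dataset with $T>0$, its error is at most $\eta$ with probability at least $1-\alpha$ when
\begin{equation}\label{eq:nbounded}
n\ge(1+\sqrt{2\eta})^2\,\frac{IQ\,\ln(2/\alpha)}{\eps\eta}.
\end{equation}
Moreover, $A^{(k)}(X)\le1/(n/IQ-k-1)$ whenever $n/IQ>k+1$.
\end{theorem}

\begin{proof}
For a fixed $\tau>0$, define
\[
f_\tau(I)=\frac{N(I)}{(n-1)\max\{T(I),\tau\}}=\min\Bigl\{h(I),\frac{N(I)}{(n-1)\tau}\Bigr\}.
\]
By Lemma~\ref{lem:mono}, $f_\tau$ is nondecreasing in $I$. Consider two neighbors that differ at index $\ell$, and put $I_0=[n]\setminus\{\ell\}$. For each of them,
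\[
0\le f_\tau([n])-f_\tau(I_0)\le\frac{N([n])-N(I_0)}{(n-1)\max\{T([n]),\tau\}}\le\frac{U-L}{\tau}.
\]
The two neighbors have the same value of $f_\tau(I_0)$, so their values of $f_\tau([n])$ differ by at most $(U-L)/\tau$. Since $\tilde T$ satisfies $\eps_1$-DP, composition with $\tau=\tilde T$ proves privacy.

Now take $\tau=T-(k+1)(U-L)$. Then $f_\tau([n])$ equals the Gini index on every dataset within $k+1$ changes of $X$. Since $T/(U-L)=n/IQ$, the bound on $A^{(k)}(X)$ follows.

For accuracy, put $\Lambda=\ln(2/\alpha)$. Since $\eps_1=\sqrt{2\eta}\,\eps_2$, condition \eqref{eq:nbounded} is equivalent to $n/IQ\ge\Lambda/(\eps_2\eta)+2\Lambda/\eps_1$. With probability at least $1-\alpha$, both $|W_1|$ and $|W_2|$ are at most $\Lambda$. On this event,
\[
\frac{T}{U-L}\ge\frac{\tilde T}{U-L}\ge\frac{n}{IQ}-\frac{2\Lambda}{\eps_1}\ge\frac{\Lambda}{\eps_2\eta}.
\]
The first term of the output then equals $g$, and the second is at most $\eta$ in absolute value.
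\end{proof}

The leading constant in \eqref{eq:nbounded} cannot be reduced. To see this, fix a positive $y\in[L,U)$ and a positive integer $K$ with $e^{\eps K}<1/(2\alpha)$. For $i=0,1,2$, let $Z^{(i)}$ have its first $iK$ entries equal to $U$ and the others equal to $y$. As $n\to\infty$, these datasets have
\[
g(Z^{(i)})=(1+o(1))\frac{iK(U-y)}{ny},\qquad IQ\to\frac{U-L}{y}.
\]
On $Z^{(1)}$, any $\eps$-DP mechanism assigns probability at least $1/2$ to one of the two closed half-lines that end at $g(Z^{(1)})$. That half-line has probability greater than $\alpha$ under both $Z^{(0)}$ and $Z^{(2)}$. On one of these two datasets, the error is therefore at least
\[
(1+o(1))\,\frac{U-y}{U-L}\cdot\frac{K\cdot IQ}{n}
\]
with probability greater than $\alpha$. We may take $y$ arbitrarily close to $L$, and the largest admissible $K$ is asymptotic to $\ln(2/\alpha)/\eps$ as $\alpha\to0$.

\section{Illustrations}\label{sec:illus}

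We compare the guarantees in three settings. All numbers come from the formulas above; they are not simulation results. The benchmark is the mechanism that \citet{lan} use in their experiments, which combines \eqref{eq:LRbound} with $\gamma=2$. For $IQ\le n/2$, its noise is Cauchy with scale at least $16\,IQ/(n\eps)$. Its error at confidence level $95\%$ is then at least $203\,IQ/(n\eps)$, and at level $99\%$ it is at least $1018\,IQ/(n\eps)$.

\subsection{Incomes with Known Bounds}

To reach error $\eta=0.01$ at these two confidence levels, the benchmark needs $n$ to be at least $203$ and $1018$ times $IQ/(\eps\eta)$. By Theorem~\ref{thm:bounded}, the corresponding multipliers for Algorithm~\ref{alg:bounded} are about $4.8$ and $6.9$. Part of this gain also could be obtained from better noise distributions for smooth sensitivity. The factor of two in the sensitivity bound is separate from the choice of noise.

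\subsection{Incomes with a Pareto Tail}

Let the $i$th largest income be $(n/i)^{1/a}$, where $a>1$. Then $s_k$ is of order $(k/n)^{1-1/a}$, and $R$ is of order $n^{1/a}$. Fix $\alpha$ and $b$, and let $\eps\le1$. Whenever $n\eps/\ln\ln n\to\infty$, Theorem~\ref{thm:main} gives error
\[
O\Bigl(\Bigl(\frac{\ln\ln n}{n\eps}\Bigr)^{1-1/a}\Bigr),
\]
with no knowledge of $a$ or of the scale of the incomes. The error of the benchmark tends to zero only under the stronger condition $n^{1-1/a}\eps\to\infty$, even if it is given $U=x_n$ at no privacy cost.

\subsection{Incomes with High Inequality}

Suppose that $p$ individuals have income $U$ and the rest have none. These are the distributions that minimize $IQ$ in the simulations of \citet{lan} with $g>1/2$. Here $IQ=R=n/p$ and $1-g=(p-1)/(n-1)$. The noise scale of the benchmark is at least $16/(p\eps)$, which grows as $g$ approaches one. In contrast, $\omega_k=k/(p-k)$, so the bound \eqref{eq:main} is at most $2k/(n-1)$ when $p\ge2k$. Up to a constant and the double logarithm, the improvement is a factor of $n/p$. A Gini index near one is therefore not in itself an obstacle to accurate release.

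\section{Discussion}\label{sec:disc}

The Gini index can be released under pure DP without any prior information on the size of the incomes. The attainable error is governed by the income share of a small number of top earners. For guarantees stated in terms of $R$, the leading term is $(1-g)R\ln\ln R/(n\eps)$, up to a factor arbitrarily close to one.

We have not optimized the term $10b^2\ln(3/\alpha)$ in \eqref{eq:k}, and it is the larger term for realistic values of $R$. For example, $b=3$, $\eps=1$, $\alpha=0.05$, and $R=40$ give $k=392$. When tight public bounds are available, the guarantee for Algorithm~\ref{alg:bounded} will usually be the stronger one. Finding the best coefficient of $\ln(1/\alpha)$ in the absence of bounds remains open.

The bound \eqref{eq:main} depends on confidential quantities, so it cannot be published as it stands. An interval estimate would require a private upper bound on the top income share or a model for the upper tail. It also would be useful to extend the penalized index to survey weights and to data that include negative incomes.

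\appendix
\section{Appendix}

Here we give the two proofs deferred from Section~\ref{sec:analysis}.

\subsection{Proof for Section \ref{sec:effects}}\label{app:trim}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $P=(1-s_k)T$ be the total of the $n-k$ smallest incomes. Their pairwise differences sum to $(n-1)h_kP$, and this remains true when $P=0$. The other pairs contribute
\[
V=\sum_{i>n-k}\ \sum_{j<i}(x_i-x_j),\qquad\text{so that}\qquad g=(1-s_k)h_k+\frac{V}{(n-1)T}.
\]
Bounding $x_i-x_j$ by $x_i$ gives $V\le(n-1)s_kT$. Keeping only the terms with $j\le n-k$ gives $V\ge(n-k)s_kT-kP=(ns_k-k)T$. Therefore
\[
s_k(1-h_k)-\frac{k}{n-1}\le g-h_k\le s_k(1-h_k).
\]
Since $h_k\le g$ by Lemma~\ref{lem:mono}, this proves \eqref{eq:trim1}.

Now suppose that $s_k<1$. The upper bound just proved can be written as $(1-s_k)(1-h_k)\le1-g$. Substituting this back into that bound gives $g-h_k\le(1-g)\omega_k$.

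For the last inequality, the identity $x_i+x_j-|x_i-x_j|=2\min(x_i,x_j)$ gives
\[
(n-1)(1-g)T=\sum_{i\ne j}\min(x_i,x_j),
\]
where the sum is over ordered pairs. Let $a=s_kT/k>0$ be the average of the top $k$ incomes. Pairs with exactly one member among the top $k$ contribute $2kP$. For $i,j\le n-k$ we have $x_i,x_j\le a$, and so $\min(x_i,x_j)\ge x_ix_j/a$. Summing over all such $i,j$ and then removing the diagonal, we see that these pairs contribute at least $P^2/a-P$. Hence
\[
(n-1)(1-g)T\ge(2k-1)P+\frac{P^2}{a}\ge\frac{P(ka+P)}{a}=\frac{PT}{a}.
\]
Since $\omega_k=ka/P$, this is the inequality $(1-g)\omega_k\ge k/(n-1)$.
\end{proof}

\subsection{Proof for Section \ref{sec:sens}}\label{app:prefix}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
The minimum in \eqref{eq:subsets} includes all the candidates in \eqref{eq:F}, so it is at most $F_{j,\lambda}(Z)$. For the reverse inequality, fix $I$ with $|I|=n-k$. We claim that some $i\in\{0,\dots,k\}$ satisfies
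\begin{equation}\label{eq:claim}
h_i\le h(I)+\frac{k-i}{n-1}.
\end{equation}
The claim suffices. Indeed, since $0<\phi_j'\le n-1$ and $\lambda\ge1$, it implies
\[
\phi_j(h_i)+\lambda i\le\phi_j(h(I))+(k-i)+\lambda i\le\phi_j(h(I))+\lambda k.
\]

If $T(I)=0$, the $n-k$ smallest incomes are all zero, and $i=k$ satisfies \eqref{eq:claim}. Suppose then that $T(I)>0$. For any list $a_1\ge\dots\ge a_p\ge0$ with positive sum, the pairwise differences sum to $\sum_r(p+1-2r)a_r$. Thus
\begin{equation}\label{eq:rank}
\frac{\sum_{r<r'}(a_r-a_{r'})}{\sum_ra_r}=p-\frac{\sum_r(2r-1)a_r}{\sum_ra_r}.
\end{equation}
Let $a_1\ge\dots\ge a_{n-k}$ be the incomes in $I$, and let $y_1\ge\dots\ge y_n$ be all the incomes. We can write $a_r=y_{r+d_r}$ with integers $0\le d_1\le\dots\le d_{n-k}\le k$. By \eqref{eq:rank},
\[
\rho:=\frac{\sum_r(2r-1)a_r}{\sum_ra_r}=n-k-(n-1)h(I).
\]
Since $\rho\ge1$, there is a largest $r_0\le n-k$ with $2r_0-1\le\rho$. Set $i=d_{r_0}$.

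For $r\le r_0$, we have $2r-1-\rho\le0$ and $y_{r+i}\le a_r$. For $r_0<r\le n-k$, we have $2r-1-\rho>0$ and $y_{r+i}\ge a_r$. For $r>n-k$, we have $2r-1-\rho>0$, because $\rho\le2(n-k)-1$. It follows that
\[
\sum_{r=1}^{n-i}(2r-1-\rho)\,y_{r+i}\ \ge\ \sum_{r=1}^{n-k}(2r-1-\rho)\,a_r=0.
\]
The values $y_{i+1},\dots,y_n$ are the $n-i$ smallest incomes. If their sum is zero, then $h_i=0$ and \eqref{eq:claim} holds. Otherwise, applying \eqref{eq:rank} to them gives
\[
(n-1)h_i\le n-i-\rho=(n-1)h(I)+k-i,
\]
which is \eqref{eq:claim}.
\end{proof}

\end{document}
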